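\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for the Dynamic Sampling\\ Adaptive-SGD Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bahamou and Goldfarb that their Adaptive-SGD method converges linearly, with high probability, on strongly convex self-concordant functions. Along an adaptive step the slope of the objective stays below a straight line, so the decrease is at least the area of a triangle. This replaces the logarithmic estimates of the earlier analysis. It gives the same probability and a better contraction factor, and it needs no bound on the gradients along the trajectory. The original proof tacitly assumes that the sampled gradient does not make an obtuse angle with the true one. We show that the printed statement is false without some provision for this case. We then prove the theorem in two forms, each of which reduces to the printed statement under the tacit assumption.
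\end{abstract}

\section{Introduction}

Consider the minimization over $x\in\R^n$ of an expected loss
\begin{equation}
F(x)=\E[f(x;\xi)],
\end{equation}
which is an empirical risk when $\xi$ is uniform on a training set. A stochastic gradient method for this problem has to choose a batch size and a step size at every iteration. The Adaptive-SGD method of \citet{BG} computes the step size from the sampled curvature along the search direction. It takes the batch large enough to pass two tests, one on the angle of the sampled gradient and one on the accuracy of that curvature.

Their main result, Theorem~2, concerns the idealized method, in which both tests hold exactly. It states that, with probability at least $(1-p)^{2k}$,
\begin{equation}\label{eq:target}
F(x_k)-F(x^*)\le\left(1-\frac{m(1-\nu^2)(1-\varepsilon)}{M(1+\gamma/\sqrt m)}\right)^{k}\bigl(F(x_0)-F(x^*)\bigr).
\end{equation}
Here $x^*$ is the minimizer, $m$ and $M$ bound the Hessian, $\gamma$ bounds the gradients, and $\nu,\varepsilon,p\in(0,1)$ are the parameters of the tests. This note proves \eqref{eq:target} by a simpler argument that starts from the definition of self-concordance.

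\section{Related work}

Self-concordance and the analysis of the damped Newton step go back to \citet{NN}; see also \citet[Section~4.1]{N}. The step was carried over to other directions by \citet{TKC} and \citet{GG}. It was later studied for expected losses by \citet{ZGG}, and \citet{YGL} obtained explicit rates for BFGS with this step. The angle test of \citet{BG} descends from the norm test of \citet{BCNW} and the inner product and orthogonality tests of \citet{BBN}. Like the theorem we reprove, our results concern exact tests. \citet{J} discusses the gap between exact and implementable tests.

The only earlier argument for \eqref{eq:target} that we know is the original one, which parallels the deterministic proof of \citet[Theorem~5.3]{GG}. It begins with the classical bounds on the curvature and slope of a self-concordant function along a line \citep[Lemma~3.2]{GG}, and then has six steps:
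\begin{enumerate}\itemsep0pt
\item[(i)] integrate the slope bound to get a logarithmic upper model of $F$;
\item[(ii)] show that the model is monotone in its curvature parameter;
\item[(iii)] check that the sampled step lies in the domain of the true model;
\item[(iv)] evaluate the decrease of the model as $\omega(\eta)=\eta-\log(1+\eta)$, where $\eta$ is a normalized slope;
\item[(v)] bound $\eta$ above by $\Gamma=\gamma/\sqrt m$;
\item[(vi)] apply the calculus inequality $\omega(z)\ge z^2/(2(1+\Gamma))$ on $[0,\Gamma]$.
\end{enumerate}
A lower bound on $\eta$, the inequality of \citet{P} and Markov's inequality finish the argument.

We keep the classical beginning, which we rederive, and these final ingredients. Two other precedents should be credited. For exact curvature, the decrease $\eta^2/(2(1+\eta))$ that we obtain is the Armijo property of \citet[Theorem~6.2]{GG}. They reach it through (i), (iv) and a further calculus inequality for $\omega$. The device of inserting a lower bound in terms of the optimality gap into an increasing decrease function is used for the damped Newton method by \citet[Theorem~3]{DN}.

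\section{Our contributions}

\noindent- Steps (i)--(vi) are all removed. In their place we use the inequality $s/(1-s)\le s/(1-\tau)$ for $0\le s\le\tau<1$, and the area of a triangle. No logarithm or upper bound on $\eta$ appears, and no outside result on self-concordant functions is invoked.

\smallskip\noindent- The shorter argument proves more. The gradient bound along the trajectory can be dropped, and $\gamma/\sqrt m$ in \eqref{eq:target} can be replaced by $\|\nabla F(x_0)\|/\sqrt M$.

\smallskip\noindent- A sign condition that is implicit in the original proof is made explicit. A one-dimensional example shows that the statement fails if it is ignored. Our proof covers both the original algorithm with a test that rejects obtuse angles, and the original test with one absolute value added to the step size.

\section{The Dynamic Sampling Adaptive-SGD Method}

\subsection{Definitions and notation}

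For a sample $S$, let $F_S$ be the average of $f(\cdot\,;\xi)$ over $\xi\in S$. At iteration $k$ the method draws a sample $S_k$. We write
\begin{gather*}
g_k=\nabla F_{S_k}(x_k),\qquad \rho_k=g_k^T\nabla F(x_k),\\
\delta_k=\sqrt{g_k^T\nabla^2F(x_k)g_k},\qquad
\hat\delta_k=\sqrt{g_k^T\nabla^2F_{S_k}(x_k)g_k},\qquad
D_k=\frac{\hat\delta_k}{\sqrt{1-\varepsilon}}.
\end{gather*}
The idealized method of \citet{BG} sets $x_{k+1}=x_k-t_kg_k$, where $t_k$ is the first of the two step sizes
\begin{equation}\label{eq:step}
t_k=\frac{\rho_k}{(\rho_k+D_k)D_k},\qquad
\bar t_k=\frac{\rho_k}{(|\rho_k|+D_k)D_k}.
\end{equation}
The two agree whenever $\rho_k\ge0$. A step size with zero denominator is taken to be $0$.

Let $\theta_k$ be the angle between $g_k$ and $\nabla F(x_k)$. We set $\cos\theta_k=1$ if $\nabla F(x_k)=0$, and $\cos\theta_k=0$ if only $g_k$ vanishes. Let $\cF_k$ be the $\sigma$-field of all randomness before iteration $k$. Finally, put
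\[
\Delta_k=F(x_k)-F(x^*),\qquad c=\frac mM(1-\nu^2)(1-\varepsilon).
\]

\subsection{Assumptions}

We keep the four assumptions of \citet{BG} and their numbering. The constants satisfy $0<m\le M$, so $0<c<1$.
\begin{enumerate}\itemsep0pt
\item \textbf{True Hessian:} $mI\preceq\nabla^2F(x)\preceq MI$ for all $x$.
\item \textbf{Sampled Hessians:} $0\preceq\nabla^2F_S(x)\preceq MI$ for all $x$ and $S$.
\item \textbf{Gradients:} $\|\nabla F(x_k)\|\le\gamma$ for all $k$.
\item \textbf{Self-concordance:} $F\in C^3$ and $|\nabla^3F(x)[h,h,h]|\le2\,(h^T\nabla^2F(x)h)^{3/2}$ for all $x$ and $h$.
\end{enumerate}

\subsection{Analysis}

The analysis consists of one deterministic lemma. Proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:step}
Let Assumptions 1, 2 and 4 hold. If $\cos^2\theta_k\ge1-\nu^2$, $\delta_k\le D_k$ and $x_{k+1}=x_k-\bar t_kg_k$, then
\[
\Delta_{k+1}\le\left(1-\frac{c}{1+\sqrt{2c\Delta_k}}\right)\Delta_k.
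\]
\end{lemma}

The idea is to scale the search direction by the estimate $D_k$ rather than by $\delta_k$. In these units the initial curvature is at most $1$, the initial slope is $-\eta=-|\rho_k|/D_k$, and the step has length $\tau=\eta/(1+\eta)$. Self-concordance keeps the slope below the segment from $(0,-\eta)$ to $(\tau,0)$, so $F$ falls by at least $\eta\tau/2$. Both legs of this triangle grow with $\eta$, which is why a lower bound on $\eta$ suffices.

\subsection{Batch-size strategy}

The batch is required to pass the exact acute-angle test and the Hessian sub-sampling test:
\begin{align}
\E\bigl[1-\cos^2\theta_k\mid\cF_k\bigr]&\le p\nu^2,\label{eq:angle}\\
\E\bigl[(\hat\delta_k^2-\delta_k^2)^2\mid\cF_k,g_k\bigr]&\le p\varepsilon^2\delta_k^4.\label{eq:hess}
\end{align}
The conditioning on $g_k$ is as specified by \citet{BG}, and \eqref{eq:angle} is the form of the test used in their proof.\footnote{Their main text displays the test with $\bigl\|g_k/\|g_k\|-\rho_k\nabla F(x_k)/\|\nabla F(x_k)\|^3\bigr\|^2$ inside the expectation. This is the squared distance from $g_k/\|g_k\|$ to a point on the line spanned by $\nabla F(x_k)$, so it is at least $1-\cos^2\theta_k$. The displayed form therefore implies \eqref{eq:angle}.\label{fn:form}}

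Test \eqref{eq:angle} cannot distinguish $g_k$ from $-g_k$, so it allows $\rho_k<0$. The original proof does not treat this case, because it applies the logarithmic model and inequality (vi), which are stated only for nonnegative arguments. When $\rho_k<0$, the factor $\rho_k+D_k$ can be small and the step $t_k$ can overshoot.

\begin{proposition}\label{prop:ex}
There is a one-dimensional problem on which the method with step $t_k$ satisfies Assumptions 1--4, \eqref{eq:angle} and \eqref{eq:hess} at every iteration, while \eqref{eq:target} holds for $k=1$ with probability less than $(1-p)^2$.
\end{proposition}

Any correct statement must therefore account for the sign. One can use the step $\bar t_k$. Alternatively, one can keep $t_k$ and let the test count an obtuse angle as a failure, as its name suggests:
\begin{equation}\label{eq:acute}
\E\bigl[1-\max\{\cos\theta_k,0\}^2\mid\cF_k\bigr]\le p\nu^2.
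\end{equation}

\subsection{Convergence theorem}

\begin{theorem}\label{thm:main}
Let Assumptions 1, 2 and 4 hold, and let $\nu,\varepsilon,p\in(0,1)$. Suppose that every iteration satisfies \eqref{eq:hess}, and that either
\begin{enumerate}\itemsep0pt
\item[(A)] every iteration uses the step $t_k$ and satisfies \eqref{eq:acute}, or
\item[(B)] every iteration uses the step $\bar t_k$ and satisfies \eqref{eq:angle}.
\end{enumerate}
Then for every $x_0$ and every $k$, with probability at least $(1-p)^{2k}$,
\begin{equation}\label{eq:main}
\Delta_k\le\left(1-\frac{c}{1+\sqrt{2c\Delta_0}}\right)^k\Delta_0.
\end{equation}
If $\|\nabla F(x_0)\|\le\gamma$, and in particular under Assumption~3, then \eqref{eq:main} implies \eqref{eq:target}.
\end{theorem}

When $\rho_k\ge0$ throughout, (A) and (B) both coincide with the algorithm and tests of \citet[Theorem~2]{BG}. Their conclusion is thus recovered with no loss in the rate or the probability.

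\section{Conclusion}

The linear rate of Adaptive-SGD follows from a linear bound on the slope along each step and two uses of Markov's inequality. The argument uses only the angle of $g_k$ and the two inequalities $\delta_k\le D_k\le\sqrt{M/(1-\varepsilon)}\,\|g_k\|$. It therefore applies to any other direction and curvature estimate with these properties. It does not cover the practical method, in which $\rho_k$ and the tests are themselves estimated.

\appendix
\bigskip
\begin{center}{\Large\bfseries Supplementary material}\end{center}

\paragraph{Outline.} Appendix~\ref{app:proofs} contains the complete convergence proof. Appendix~\ref{app:ex} contains the example for Proposition~\ref{prop:ex}, which that proof does not use.

\section{Proofs}\label{app:proofs}

We use Polyak's inequality
\begin{equation}\label{eq:pl}
2m\Delta_k\le\|\nabla F(x_k)\|^2.
\end{equation}
Indeed, with $h=x_k-x^*$, Assumption~1 gives $\Delta_k\le\nabla F(x_k)^Th-\frac m2\|h\|^2\le\|\nabla F(x_k)\|^2/(2m)$.

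\begin{proof}[\bfseries Proof of Lemma~\ref{lem:step}]
If $\nabla F(x_k)=0$, then $x_{k+1}=x_k=x^*$ and there is nothing to prove. Otherwise the hypotheses give $\rho_k\ne0$ and $D_k\ge\delta_k>0$. Put
\[
\eta=\frac{|\rho_k|}{D_k},\qquad
\tau=\frac{\eta}{1+\eta},\qquad
\phi(s)=F\Bigl(x_k-s\,\sign(\rho_k)\frac{g_k}{D_k}\Bigr).
\]
Then $\phi(\tau)=F(x_{k+1})$, $\phi'(0)=-\eta$ and $\phi''(0)=\delta_k^2/D_k^2\le1$.

Since $\phi''>0$, Assumption~4 gives $\bigl((\phi'')^{-1/2}\bigr)'=-\frac12\phi'''(\phi'')^{-3/2}\ge-1$. Hence $\phi''(s)\le(1-s)^{-2}$ on $[0,1)$. For $0\le s\le\tau$ it follows that
\[
\phi'(s)\le-\eta+\frac{s}{1-s}\le-\eta+\frac{s}{1-\tau}=-\eta\Bigl(1-\frac s\tau\Bigr).
\]
Integrating this linear bound over $[0,\tau]$ yields
\begin{equation}\label{eq:triangle}
\Delta_k-\Delta_{k+1}\ge\frac{\eta\tau}{2}=\frac\eta2\cdot\frac{\eta}{1+\eta}.
\end{equation}
By Assumption~2, the angle hypothesis and \eqref{eq:pl},
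\[
\eta^2\ge\frac{(1-\varepsilon)\rho_k^2}{M\|g_k\|^2}
=\frac{1-\varepsilon}{M}\,\|\nabla F(x_k)\|^2\cos^2\theta_k\ge2c\Delta_k.
\]
Both factors on the right of \eqref{eq:triangle} increase with $\eta$. Replacing $\eta$ by $\sqrt{2c\Delta_k}$ gives the claim.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
Let $U_j$ be the event $\cos\theta_j\ge\sqrt{1-\nu^2}$ in case (A), and the event $|\cos\theta_j|\ge\sqrt{1-\nu^2}$ in case (B). Let $V_j$ be the event $\delta_j\le D_j$. It can fail only if $\delta_j^2-\hat\delta_j^2>\varepsilon\delta_j^2>0$. Markov's inequality applied to the two tests gives
\[
\Prob(U_j\mid\cF_j)\ge1-p,\qquad \Prob(V_j\mid\cF_j,g_j)\ge1-p.
\]
The event $U_j$ is determined by $(\cF_j,g_j)$, and $V_j\in\cF_{j+1}$. By successive conditioning, the $2k$ events $U_0,V_0,\dots,U_{k-1},V_{k-1}$ all occur with probability at least $(1-p)^{2k}$.

Suppose that they do. In case (A), $U_j$ gives $\rho_j\ge0$ and so $t_j=\bar t_j$. In both cases, then, Lemma~\ref{lem:step} applies at every $j<k$. It shows first that $\Delta_j\le\Delta_0$, and hence that each contraction factor is at most $1-c/(1+\sqrt{2c\Delta_0})$. This proves \eqref{eq:main}. Finally, if $\|\nabla F(x_0)\|\le\gamma$, then \eqref{eq:pl} gives $2c\Delta_0\le\|\nabla F(x_0)\|^2/M\le\gamma^2/m$, and \eqref{eq:target} follows.
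\end{proof}

\section{The sign condition}\label{app:ex}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:ex}]
Let $f(x;\xi)=\frac12x^2+\xi x$ on $\R$, where $\xi=\frac15$ with probability $\frac9{10}$ and $\xi=-\frac95$ with probability $\frac1{10}$. Then $F(x)=\frac12x^2$, and Assumptions 1, 2 and 4 hold with $m=M=1$. Draw samples independently, and take
\[
x_0=1,\qquad |S_0|=1,\qquad p=\tfrac1{20},\qquad \nu=\tfrac9{10},\qquad \varepsilon=\tfrac9{25}.
\]

\emph{The tests hold.} We have $\hat\delta_k=\delta_k=|g_k|$, so \eqref{eq:hess} always holds. We check the angle test in the stronger form of footnote~\ref{fn:form}. For $x_k\ne0$ it reads $\E[(1-|g_k|/|x_k|)^2\mid\cF_k]\le p\nu^2$. At $k=0$ we have $g_0\in\{\frac65,-\frac45\}$, so the left side is $0.04$, while $p\nu^2=0.0405$. For $k\ge1$ the left side is at most $\E[\xi^2]/(|S_k|x_k^2)$, and we choose $|S_k|$ large enough. If $x_k=0$, then \eqref{eq:angle} holds trivially.

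\emph{Assumption 3 holds.} The iterate does not move if $\rho_k=0$. Otherwise $D_k=\frac54|g_k|$, and
\[
x_{k+1}=\lambda_kx_k,\qquad \lambda_k=1-\frac{16}{25+20\sign(\rho_k)|x_k|}.
\]
If $\rho_k>0$, then $\lambda_k\in(0,1)$. If $\rho_k<0$ and $x_k<0$, then $g_k>0$ forces $|x_k|<\frac15$, so again $\lambda_k\in(0,1)$. If $\rho_k<0$ and $0<x_k\le1$, then $\lambda_k\in[-\frac{11}5,1)$. Every trajectory therefore stays in $[-\frac{11}5,1]$, and we may take $\gamma=\frac{11}5$.

\emph{The conclusion fails.} With probability $\frac1{10}$ we have $g_0=-\frac45$. Then $x_1=-\frac{11}5$ and $F(x_1)>F(x_0)$. So \eqref{eq:target} holds for $k=1$ with probability at most $0.9$, whereas $(1-p)^2=0.9025$.
\end{proof}

\end{document}
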